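# Blind spots of the center-outward quadrant, Kendall, and van der Waerden tests of multivariate independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport yields distribution-free multivariate versions of the quadrant, Spearman, Kendall, and van der Waerden tests of independence. We ask whether these tests can be *blind*, that is, have no local power at all against a Konijn alternative that Wilks' test detects. Three of the four can. An arbitrarily small smooth contamination of one marginal, preserving its covariance, makes the quadrant, Kendall, and van der Waerden tests simultaneously blind to a whole subspace of alternatives. More generally, a test built from reference measures and smooth scores has no blind spot if and only if the reference measures are spherical and the scores are linear. We also determine exactly what remains of the Chernoff–Savage property of the van der Waerden test. For all standardized marginals, it holds on average over the directions of the alternative. When one marginal is Gaussian, a single trace inequality describes all attainable efficiency profiles. Finally, the efficiency of this test can vanish under elliptical marginals, so a published Chernoff–Savage bound does not extend from spherical to general elliptical marginals.

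## 1. Introduction

Rank tests of independence are attractive because exact validity costs little power, whatever the marginal distributions. The first guarantees of this kind were obtained for location models by Hodges and Lehmann (1956) and Chernoff and Savage (1958). In the bivariate model of Konijn (1956), the asymptotic relative efficiency (ARE) with respect to the correlation test is at least 0.856 for the Spearman and Kendall tests, and at least one for the van der Waerden test (Hallin and Paindaveine, 2008).

Shi, Drton, Hallin and Han (2025), hereafter SDHH, extended these tests and the quadrant test to random vectors of dimensions $d_1$ and $d_2$, using center-outward ranks and signs. Their tests are valid under all absolutely continuous marginals, but their efficiency bounds concern elliptical ones. In this paper, we examine the weakest guarantee one could ask for in general: that the ARE with respect to the test of Wilks (1935) is not zero.

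### 1.1. Efficiency bounds for multivariate rank tests

Hallin and Paindaveine (2008) proved Chernoff–Savage and Hodges–Lehmann bounds for tests of independence based on Mahalanobis ranks, under ellipticity. Center-outward ranks (Chernozhukov et al., 2017; Hallin et al., 2021) are obtained by transporting the data to the unit ball, and need no such assumption. Deb, Bhattacharya and Sen (2021) allow general reference measures and scores, and obtain efficiency bounds over elliptical and independent component families. In multivariate regression, Ding et al. (2026) obtain a lower bound on efficiency that is uniform over noise distributions, using linear scores and the Lebesgue uniform on the ball.

Hallin and Mordant (2021) single out two choices left to the user. Should the reference measure be spherical or cubic? Should one transport to a uniform distribution and then apply a score, or transport directly to the distribution of the scores? They compare the options by simulation. SDHH state in their conclusion that these options lead to the same local powers. To our knowledge, the possibility of zero efficiency for these correlation-type tests has not been considered.

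### 1.2. Blind spots

Both choices turn out to be decisive. We prove the following.

1. Near any marginal in dimension $d_1\ge2$, there is one at which the quadrant, Kendall, and van der Waerden tests all have ARE zero on a subspace of alternatives of dimension $(d_1-1)d_2$ (Theorem 3.3).
2. Spherical reference measures with linear scores are the only choices without blind spots (Theorem 3.4). Among center-outward score tests, this singles out Spearman's.
3. The van der Waerden test dominates Wilks' test on average over directions, for all standardized marginals (Theorem 4.1). We find all its possible efficiency profiles when one marginal is Gaussian (Theorem 4.2).
4. The quadrant and van der Waerden tests have blind spots with elliptical marginals. There, their population correlation matrices can vanish, or have the wrong sign, at fixed alternatives (Theorem 4.3).

### 1.3. A motivating example

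Take $d_1=d_2=2$, standard Gaussian marginals, and the quadrant test, whose score is $K(u)=\sqrt2\,u/\|u\|$. Against the Konijn alternative with matrix $M$, the local shift of the rank correlation matrix is proportional to $AM$, where $A=\sqrt\pi\,I$. The ARE is $\pi^2/16$ for every $M$.

Now add to the first marginal a light but very thin component with normal direction $v$, at a point whose rank vector is $u$. Heuristically, this adds a positive multiple of $\nabla K(u)vv'$ to $A$. The choice $u\propto(1,1)'$, $v\propto(1,2)'$ and its mirror image give
$$
\frac12\begin{pmatrix}-1&-2\\1&2\end{pmatrix}+\frac12\begin{pmatrix}-1&2\\-1&2\end{pmatrix}=\begin{pmatrix}-1&0\\0&2\end{pmatrix}.
$$
Two such components, of suitable thickness, thus turn $A$ into $\operatorname{diag}(0,3\sqrt\pi)$. The efficiency is multiplied by nine in one direction and vanishes in the other. A linear score would only allow positive semidefinite increments. Proposition 3.1 makes this mechanism rigorous.

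### 1.4. Outline of the paper

Section 2 defines the tests and recalls their local powers. Section 3 constructs blind spots and characterizes the tests that have none. Section 4 deals with the Chernoff–Savage property, and Section 5 concludes. The proofs are collected in Section 6.

## 2. Transport ranks, scores, and Konijn families

### 2.1. Definitions

A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We consider pairs $(\nu,K)$ of a *reference measure* and a *score*, and write $U\sim\nu$.

**Assumption 2.1.** The distribution $\nu$ on $\mathbb R^d$ has mean zero and finite second moments. Its density $p$ vanishes outside an open convex set $\Omega$, and is positive and continuous on a set $\Omega^\circ$ obtained from $\Omega$ by removing at most finitely many points. The score $K:\Omega^\circ\to\mathbb R^d$ is continuous, with ${\rm E}[K(U)]=0$ and ${\rm E}[K(U)K(U)']=I$.

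For a density $f$ on $\mathbb R^d$, let $T_f=\nabla\psi$ be the $f$-a.e. unique gradient of a convex function pushing $f$ forward to $\nu$ (McCann, 1995). Its empirical version $T^{(n)}$ is the optimal assignment of a sample to a grid approximating $\nu$. Given pairs $(\nu_1,K_1)$ and $(\nu_2,K_2)$, independence is rejected for large values of
$$
n\Big\|\frac1n\sum_{i=1}^nK_1\big(T^{(n)}_1(X_{1i})\big)K_2\big(T^{(n)}_2(X_{2i})\big)'\Big\|^2. \tag{2.1}
$$

Center-outward ranks correspond to $\nu={\rm U}_d$, the spherical distribution whose radius is uniform on $(0,1)$. Let $G$ be the distribution function of one coordinate under ${\rm U}_d$. Let $H$ be the distribution function of the norm of a standard Gaussian vector in $\mathbb R^d$, and put $J=H^{-1}$. The four tests of SDHH use the scores
$$
K^{\rm sign}(u)=\sqrt d\,\frac{u}{\|u\|},\qquad K^{\rm Spearman}(u)=\sqrt{3d}\,u,
$$
$$
K^{\rm Kendall}(u)=\sqrt3\,\big(2G(u_\ell)-1\big)_{\ell\le d},\qquad K^{\rm vdW}(u)=J(\|u\|)\frac u{\|u\|}.
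$$
Their Kendall statistic is built from pairs of observations, but is asymptotically equivalent to (2.1) with the score shown (SDHH, proof of Lemma 3.1).

### 2.2. Local asymptotic powers

Let $\mathcal F_d$ be the class of centered densities $f$ with finite second moments such that $\sqrt f\in H^1(\mathbb R^d)$ and ${\rm E}[(X'\varphi_f(X))^2]<\infty$. Here $X\sim f$ and $\varphi_f=-\nabla f/f$. This is Assumption 4.1 of SDHH. The class is convex, and the Fisher information ${\rm E}\|\varphi_f(X)\|^2$ is a convex function on it. We call $f$ *standardized* if its covariance is $I$, and write $\gamma_d$ for the standard Gaussian density.

Let $X_k^*\sim f_k\in\mathcal F_{d_k}$, $k=1,2$, be independent, with covariances $\Sigma_k$. Let $M\neq0$ be a $d_1\times d_2$ matrix. The *Konijn family* $(f_1,f_2,M)$ is
$$
X_1=(1-\delta)X_1^*+\delta MX_2^*,\qquad X_2=\delta M'X_1^*+(1-\delta)X_2^*. \tag{2.2}
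$$
For a pair $(\nu,K)$ and $X\sim f$, define
$$
C(f)={\rm E}\big[K(T_f(X))\varphi_f(X)'\big],\qquad D(f)={\rm E}\big[K(T_f(X))X'\big].
$$
Write $C_k,D_k$ for these matrices in block $k$, and put
$$
L(M)=D_1MC_2'+C_1MD_2'. \tag{2.3}
$$

By Theorem 4.3 of SDHH, under $\delta=n^{-1/2}\tau$, the center-outward statistics are asymptotically noncentral $\chi^2_{d_1d_2}$ with noncentrality $\tau^2\|L(M)\|^2$. Their argument applies to other reference measures once the empirical scores are centered and consistent in quadratic mean; see Theorem 2.1 of Deb, Bhattacharya and Sen (2021) for consistency. Our statements about general pairs $(\nu,K)$ are statements about $L$.

The noncentrality of Wilks' test is
$$
\tau^2\big\|\Sigma_1^{-1/2}(\Sigma_1M+M\Sigma_2)\Sigma_2^{-1/2}\big\|^2 .
$$
It is positive for $\tau\ne0$, because $\operatorname{tr}(M'\Sigma_1M+M'M\Sigma_2)>0$. The ARE is the ratio of the two noncentralities. For standardized marginals,
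$$
{\rm ARE}(M)=\frac{\|L(M)\|^2}{4\|M\|^2}. \tag{2.4}
$$

We say that a test is **blind** at $(f_1,f_2,M)$, or has a *blind spot* there, if $L(M)=0$. Its limiting power then equals its level for every $\tau$.

If $f_2$ is the $N(0,\lambda^{-1}I)$ density, then $C_2=\lambda D_2$ for every score. In that case,
$$
L(M)=A_\lambda(f_1)\,M D_2',\qquad\text{where } A_\lambda(f):=C(f)+\lambda D(f). \tag{2.5}
$$

## 3. Tests with and without blind spots

### 3.1. The effect of small contaminations

For $f_0\in\mathcal F_d$ and $0<\varepsilon<1$, let $\mathcal N_\varepsilon(f_0)$ be the set of densities $(1-t)f_0+th$, where $0\le t\le\varepsilon$ and $h\in\mathcal F_d$ is $C^\infty$ with the same covariance as $f_0$. This set is convex.

In the next result, $K$ may be any continuous square-integrable map from $\Omega^\circ$ to $\mathbb R^m$, so that several scores can be stacked. We assume that $K$ is $C^1$ on an open set $V\subset\Omega^\circ$. Let $\mathcal C(K)$ be the convex cone of $m\times d$ matrices generated by
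$$
\nabla K(u)\,vv',\qquad u\in V,\ v\in\mathbb R^d,
$$
where $\nabla K$ is the Jacobian matrix.

**Proposition 3.1.** *Let $f_0\in\mathcal F_d$, $0<\varepsilon<1$, and $\lambda>0$.*

*(i) If $B\in\mathcal C(K)$, then $A_\lambda(f_0)+B$ is a limit of matrices $A_\lambda(f)$ with $f\in\mathcal N_\varepsilon(f_0)$.*

*(ii) If $B$ is interior to $\mathcal C(K)$, then $A_\lambda(f)=A_\lambda(f_0)+B$ for some $f\in\mathcal N_\varepsilon(f_0)$.*

### 3.2. The quadrant, Kendall, and van der Waerden tests

For these three tests the cone is large, and their three matrices can be adjusted independently.

**Lemma 3.2.** *Let $d\ge2$ and $\nu={\rm U}_d$. Let $K$ be obtained by stacking $K^{\rm sign}$, $K^{\rm Kendall}$, and $K^{\rm vdW}$, and let $V$ be the set of points of the open unit ball with no zero coordinate. Then the interior of $\mathcal C(K)$ contains every triple $(B_1,B_2,B_3)$ such that $B_1$ and $B_3$ have positive traces and $B_2$ has positive diagonal entries.*

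**Theorem 3.3.** *Let $d_1\ge2$, $d_2\ge1$, $f_0\in\mathcal F_{d_1}$, and $0<\varepsilon<1$. Let $b\in\mathbb R^{d_1}$ have no zero coordinate. There exists $f_1\in\mathcal N_\varepsilon(f_0)$ such that the center-outward quadrant, Kendall, and van der Waerden tests are all blind at $(f_1,\gamma_{d_2},M)$, for every $M\ne0$ with $b'M=0$.*

For $f_0=\gamma_{d_1}$, both marginals are smooth, positive, and standardized. The phenomenon is therefore not caused by a poor scaling of the data.

### 3.3. A characterization

**Theorem 3.4.** *Let $d_1,d_2\ge2$. For $k=1,2$, let $(\nu_k,K_k)$ satisfy Assumption 2.1, with $K_k$ of class $C^1$ on $\Omega_k^\circ$. The test has no blind spot if and only if $\nu_1,\nu_2$ are spherically symmetric and $K_1,K_2$ are linear.*

*Moreover, if $K_1$ is not linear, every set $\mathcal N_\varepsilon(f_0)$ contains a density $f_1$ such that the test is blind at $(f_1,\gamma_{d_2},M)$ for some $M\ne0$.*

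This gives an asymptotic answer to both questions of Hallin and Mordant (2021). Transport to the cube has blind spots for every smooth score, including the linear one. Direct transport to the Gaussian has none, whereas transport to the ball followed by van der Waerden scores has some. With matching grids, these last two tests have the same null distribution for every $n$.

## 4. The Chernoff–Savage property beyond spherical marginals

### 4.1. The possible efficiencies of the van der Waerden test

In this subsection, both blocks use ${\rm U}_d$ and $K^{\rm vdW}$. For standardized marginals, (2.4) is a Rayleigh quotient. Call its $d_1d_2$ eigenvalues $\mathsf e_i$ the *principal efficiencies*.

**Theorem 4.1.** *For every $d\ge1$ and $f\in\mathcal F_d$, the traces of $C(f)$ and $D(f)$ are positive and*
$$
\operatorname{tr}C(f)\cdot\operatorname{tr}D(f)\ge d^2, \tag{4.1}
$$
*with equality if and only if $f$ is spherical Gaussian. Consequently, for all standardized $f_1,f_2$,*
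$$
\frac1{d_1d_2}\sum_{i=1}^{d_1d_2}\sqrt{\mathsf e_i}\ \ge\ 1, \tag{4.2}
$$
*with equality if and only if both are Gaussian. In particular, the average of ${\rm ARE}(M)$ over the sphere $\|M\|=1$ is at least one.*

For spherical $f$, inequality (4.1) is Lemma 1 of Hallin and Paindaveine (2008). Our proof is a matrix version of the argument of Gastwirth and Wolff (1968) on which that lemma rests. Under spherical marginals the $\mathsf e_i$ coincide, and (4.2) becomes the usual Chernoff–Savage bound. The next theorem shows that, with a Gaussian second marginal, there is no further constraint.

When $f_2=\gamma_{d_2}$ we have $D_2=I$, and (2.5) gives
$$
{\rm ARE}(M)=\frac{\operatorname{tr}(M'Q(f_1)M)}{\operatorname{tr}(M'M)},\qquad Q(f):=\tfrac14A_1(f)'A_1(f).
$$

**Theorem 4.2.** *Let $d\ge2$. As $f$ ranges over the standardized members of $\mathcal F_d$, the matrix $Q(f)$ ranges exactly over*
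$$
\{I\}\ \cup\ \{Q\succeq0:\ \operatorname{tr}Q^{1/2}>d\}.
$$
*The range is the same when $f$ is restricted to $\mathcal N_\varepsilon(\gamma_d)$, for any $0<\varepsilon<1$.*

### 4.2. Elliptical marginals

Proposition 4.4(i) of SDHH asserts that the van der Waerden test has ARE at least one under elliptical marginals, under a condition that reads $\Sigma_1M=M\Sigma_2$ in model (2.2). Its proof uses the center-outward distribution function of $\Sigma_k^{-1/2}X_k$ in place of that of $X_k$. This is legitimate when $\Sigma_k$ is a multiple of $I$, so their conclusions for spherical marginals are unaffected. For general $\Sigma_k$, the assertion fails.

For fixed $\delta$, let $W(\delta)={\rm E}[K_1(T_1(X_1))K_2(T_2(X_2))']$ be the population rank correlation matrix under (2.2). Here $T_k$ is the transport map of the actual law of $X_k$. Let $M_0$ be the $d_1\times d_2$ matrix with $(1,1)$ entry one and all other entries zero.

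**Theorem 4.3.** *Let $d_1\ge2$, $d_2\ge1$, and consider either the center-outward quadrant test or the center-outward van der Waerden test. There are $a>0$ and smooth elliptical densities $f^t\in\mathcal F_{d_1}$, $0\le t\le1$, all with covariance $\Sigma_1=\operatorname{diag}(1,a^2,\dots,a^2)$, such that the families $(f^t,\gamma_{d_2},M_0)$ have the following properties.*

*(i) The test is blind for some $t\in(0,1)$, although $\Sigma_1M_0=M_0\Sigma_2$.*

*(ii) For every sufficiently small $\delta>0$, there is $t\in(0,1)$ with $W(\delta)=0$. For $t=1$, the matrix $W(\delta)$ is a negative multiple of $M_0$, although ${\rm Cov}(X_1,X_2)=2\delta(1-\delta)M_0$.*

## 5. Conclusion

In dimension one, applying an increasing score to the ranks amounts to changing the reference measure. In higher dimensions, the two operations have different consequences for power. Nonlinear scores and non-spherical reference measures always produce blind spots. A user who wants to exclude them should transport directly to a spherical distribution, as the center-outward Spearman test does.

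Our results are asymptotic for fixed marginals, and our examples contain thin components whose effect may require large samples. Some roughness is unavoidable: by Lemma 6.1, $C(f)$ converges along contaminations of vanishing weight and bounded Fisher information. We do not know whether the center-outward tests have blind spots with log-concave marginals.

## 6. Proofs

We use two standard facts. Let $X\sim f$ and $U=T_f(X)=\nabla\psi(X)$, and let $\psi^*$ be the Legendre transform of $\psi$.

**(T1)** The law of $(X,U)$ is the only coupling of $f$ and $\nu$ with cyclically monotone support. This property of supports passes to weak limits, and $X=\nabla\psi^*(U)$ a.s. (McCann, 1995). Under finite second moments, this coupling is the unique maximizer of ${\rm E}[X'U]$ (Brenier, 1991).

**(T2)** Almost surely, the Alexandrov Hessians $\nabla^2\psi(X)$ and $\nabla^2\psi^*(U)$ exist and are inverses of each other, and $f(X)=p(U)\det\nabla^2\psi(X)$ (McCann, 1997).

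The following lemma is a form of the usual stability of transport maps.

**Lemma 6.1.** *Let densities $f_n$ converge to $f$ in $L^1$, and write $T_n=T_{f_n}=\nabla\psi_n$ and $T=T_f=\nabla\psi$.*

*(i) $T_n\to T$ in $f$-probability. If the second moments of the $f_n$ are bounded, then $D(f_n)\to D(f)$. If their Fisher informations are bounded, then $C(f_n)\to C(f)$.*

*(ii) Suppose that $\psi$ is differentiable at $x_0$, with $u_0=\nabla\psi(x_0)\in\Omega$. If $x_n\to x_0$ and $u_n\in\partial\psi_n(x_n)$, then $u_n\to u_0$.*

*Proof.* Let $\pi_n$ and $\pi$ be the couplings in (T1). Tightness and (T1) give $\pi_n\to\pi$ weakly.

(i) Since $f_n\to f$ in $L^1$, it follows that $(X,T_n(X))$ converges in law to $(X,T(X))$ for $X\sim f$. Approximating $T$ in probability by continuous maps gives $T_n(X)\to T(X)$ in probability.

The functions $K(T_n)\sqrt{f_n}$ therefore converge, a.e. on $\{f>0\}$ along subsequences, to $K(T)\sqrt f$. They all have the same $L^2$ norm as this limit, which vanishes off $\{f>0\}$. Hence they converge in $L^2$. Under the respective boundedness assumptions, $x\sqrt{f_n}$ and $-2\nabla\sqrt{f_n}$ converge weakly in $L^2$ to their counterparts for $f$. Taking inner products proves the claims.

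(ii) Suppose not. Along a subsequence, $\rho_n=\|u_n-u_0\|\to\rho\in(0,\infty]$ and $(u_n-u_0)/\rho_n\to e$. Choose $t\in(0,\rho)$ with $u=u_0+te\in\Omega$.

Since $\partial\psi^*$ is locally bounded on $\Omega$, some point $(x,u)$ belongs to the support of $\pi$. It is a limit of points $(\bar x_n,\bar u_n)$ of the supports of the $\pi_n$. Divide the inequality $(x_n-\bar x_n)'(u_n-\bar u_n)\ge0$ by $\rho_n$ and pass to the limit. This gives $(1-t/\rho)(x_0-x)'e\ge0$, whence
$$
0\ge(x-x_0)'(u-u_0)=[\psi(x)+\psi^*(u_0)-x'u_0]+[\psi(x_0)+\psi^*(u)-x_0'u].
$$
Both brackets are nonnegative, so both vanish. Thus $u\in\partial\psi(x_0)=\{u_0\}$, a contradiction. $\square$

**Smoothing.** Let $\chi$ be a lower semicontinuous convex function whose domain has nonempty interior $O$. For large $l$, the function $\chi_l(x)=\inf_y\{\chi(y)+l\|x-y\|\}$ is convex and $l$-Lipschitz on $\mathbb R^d$. We have $\|\nabla\chi_l\|\le\|\nabla\chi\|$ a.e. on $O$. Also, $\chi_l=\chi$ near any given point of $O$ once $l$ is large.

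The mollification $\chi_{l,s}$ of $\chi_l$ at scale $s$ is smooth and convex, with bounded first and second derivatives. As $s\to0$, these converge a.e. to $\nabla\chi_l$ and to the Alexandrov Hessian of $\chi_l$. "By smoothing" will mean integrating by parts with $\chi_{l,s}$, and then letting $s\to0$ and $l\to\infty$. We use dominated convergence for the gradient term and Fatou's lemma for the Hessian term.

**Proof of Proposition 3.1.**

(a) *Construction.* The case $B=0$ is trivial. Write
$$
B=\sum_{j=1}^qt_jB_j,\qquad B_j=\nabla K(u_j)v_jv_j',\qquad t_j>0,\quad\|v_j\|=1.
$$
In case (ii), we can take the $B_j$ to span $\mathbb R^{m\times d}$: subtract from $B$ a small multiple of the sum of a spanning family of generators, and decompose the remainder.

Let $T_{f_0}=\nabla\psi_0$. The values of $\nabla\psi_0$ at its points of differentiability are dense in $\Omega$. After moving the $u_j$ slightly, we may thus assume that $u_j=\nabla\psi_0(x_j)$ at such points $x_j$. In case (i), this changes $B$ by arbitrarily little. In case (ii), a small change of the $t_j$ restores $B$ exactly.

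Let $\xi$ have a density supported in the unit ball, with a smooth square root. For $0<r<1$ and $\eta\in(0,r]^q$, let $g_j$ be the density of
$$
x_j+\big(\eta_jv_jv_j'+r(I-v_jv_j')\big)\xi .
$$
Put
$$
h=\alpha\sum_jg_j+(1-q\alpha)\gamma,\qquad f=(1-r^2)f_0+r^2h,
$$
where $\gamma$ is the Gaussian density for which $h$ has the mean and covariance of $f_0$. For a small fixed $\alpha>0$, this Gaussian exists and depends continuously on $\eta$, and its Fisher information is bounded uniformly in $r$ and $\eta$.

For $r^2\le\varepsilon$ we have $f\in\mathcal N_\varepsilon(f_0)$. Since $f>0$, the potential $\psi$ of $T=T_f$ is finite everywhere.

(b) *Expansion.* All $o$ and $O$ terms below refer to $r\to0$ and are uniform in $\eta$. Indeed, $f\to f_0$ in $L^1$ uniformly in $\eta$.

Lemma 6.1(i) gives $D(f)=D(f_0)+o(1)$. We split $C(f)=-\int K(T)(\nabla f)'$ according to the components of $f$. The component $f_0$ contributes $C(f_0)+o(1)$, since $K(T)$ is bounded in $L^2(f_0)$ and converges in $f_0$-probability. The component $\gamma$ contributes $O(r)$ by Cauchy–Schwarz, since $r^2(1-q\alpha)\gamma\le f$.

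For the remaining components, put
$$
S_j=-\alpha r^2\int T\,(\nabla g_j)',\qquad s_j=\operatorname{tr}S_j .
$$
By Lemma 6.1(ii), all subgradients of $\psi$ within distance $2r$ of $x_j$ lie in a ball of radius $o(1)$ around $u_j$. On the support of $g_j$, the same holds for the gradient of a sufficiently fine mollification $\tilde\psi$ of $\psi$. Integration by parts gives
$$
-\int\nabla\tilde\psi\,(\nabla g_j)'=\int g_j\nabla^2\tilde\psi,\qquad
-\int K(\nabla\tilde\psi)(\nabla g_j)'=\int g_j\,\nabla K(\nabla\tilde\psi)\,\nabla^2\tilde\psi .
$$
Here $\nabla K(\nabla\tilde\psi)=\nabla K(u_j)+o(1)$ and $\|\nabla^2\tilde\psi\|\le\operatorname{tr}\nabla^2\tilde\psi$. Removing the mollification, we find that $S_j$ is symmetric, that
$$
S_j\succeq\alpha r^2\int g_j\nabla^2\psi, \tag{6.1}
$$
and that $g_j$ contributes $\nabla K(u_j)S_j+o(1)s_j$ to $C(f)$.

For a unit vector $w\perp v_j$, we have $\int|w'\nabla g_j|=O(1/r)$, hence $S_jw=O(r)$. By symmetry, $S_j=s_jv_jv_j'+O(r)$. Altogether,
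$$
A_\lambda(f)=A_\lambda(f_0)+\sum_js_jB_j+\Delta,\qquad\|\Delta\|\le o(1)\Big(1+\sum_js_j\Big). \tag{6.2}
$$

(c) *Choice of the thicknesses.* If $\eta_j=r$, the bound $S_jw=O(r)$ holds for every unit vector $w$, so $s_j=O(r)$.

Let $\bar p$ be a bound for $p$ near the $u_j$. By (T2), $\det\nabla^2\psi\ge\alpha r^2g_j/\bar p$ a.e. on the support of $g_j$. The arithmetic–geometric mean inequality and (6.1) give
$$
s_j\ge d\,(\alpha r^2)^{1+1/d}\,\bar p^{-1/d}\int g_j^{1+1/d}.
$$
For fixed small $r$, this tends to infinity as $\eta_j\to0$, uniformly in the other coordinates of $\eta$. Moreover, $s_j$ and $\Delta$ are continuous in $\eta$. This follows from Lemma 6.1(i) and the boundedness of $T$ near $x_j$.

In case (ii), choose linear forms $\ell_j$ such that $\sum_j\ell_j(Z)B_j=Z$ for all $Z\in\mathbb R^{m\times d}$. In case (i), take $\ell_j=0$. Let $c=\min_jt_j/2$, and let $[\,\cdot\,]_c$ denote truncation to $[-c,c]$.

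For small $r$, and then small $\eta_0$, the function
$$
\eta\mapsto s_j+[\ell_j(\Delta)]_c-t_j
$$
is negative on the face $\eta_j=r$ of the cube $[\eta_0,r]^q$ and positive on the face $\eta_j=\eta_0$. By the Poincaré–Miranda theorem, these $q$ functions have a common zero.

At that zero, $s_j\le t_j+c$ for all $j$, so $\Delta=o(1)$. For small $r$, the truncation is therefore inactive and $s_j+\ell_j(\Delta)=t_j$. Substituting into (6.2) proves both assertions. $\square$

**Proof of Lemma 3.2.** At $u=r\theta\in V$, with $\|\theta\|=1$, the three Jacobians are
$$
\frac{\sqrt d}r(I-\theta\theta'),\qquad2\sqrt3\operatorname{diag}\big(G'(u_\ell)\big),\qquad J'(r)\theta\theta'+\frac{J(r)}r(I-\theta\theta').
$$
For a constant $c_d>0$,
$$
G'(t)=c_d\int_0^{\sqrt{1-t^2}}\frac{s^{d-2}\,ds}{(t^2+s^2)^{(d-1)/2}}\ \sim\ c_d\log\frac1{|t|}\qquad(t\to0). \tag{6.3}
$$
Since $J'=1/H'(J)$, both $J(r)$ and $rJ'(r)$ tend to zero as $r\to0$. As $r\to1$, we have $J'(r)\to\infty$ and $J(r)/J'(r)\to0$.

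Thus the first Jacobian dominates the other two as $r\to0$ with $\theta$ fixed. The second dominates as $u_\ell\to0$ with the other coordinates fixed. The radial part of the third dominates as $r\to1$. It follows that the closure of $\mathcal C(K)$ contains
$$
\big((I-\theta\theta')vv',0,0\big),\qquad\big(0,e_\ell e_\ell'vv',0\big),\qquad\big(0,0,\theta\theta'vv'\big)
$$
for all $v$, all unit vectors $\theta$, and all coordinate vectors $e_\ell$.

The matrices $e_\ell e_\ell'vv'$ generate all matrices with positive diagonal. Next, let $z'v>0$. Then $zv'$ is a positive multiple of $\theta\theta'vv'$ for $\theta=z/\|z\|$. It is also a positive multiple of $(I-\theta\theta')vv'$, for a unit vector $\theta\perp z$ such that $v\in\operatorname{span}(z,\theta)$.

The closed cone generated by these matrices $zv'$ contains $\pm zv'$ whenever $z\perp v$. The latter span the traceless matrices, so this closed cone is the half-space $\{\operatorname{tr}\ge0\}$. The lemma follows, because a convex set and its closure have the same interior. $\square$

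**Proof of Theorem 3.3.** Take the stacked score of Lemma 3.2. For large $s$, the matrix
$$
(sbb',sbb',sbb')-A_1(f_0)
$$
is interior to $\mathcal C(K)$. Proposition 3.1(ii) provides $f_1\in\mathcal N_\varepsilon(f_0)$ with $A_1(f_1)=sbb'$ for each of the three scores. By (2.5), $L(M)=0$ whenever $b'M=0$. $\square$

**Proof of Theorem 3.4.** A linear score is invertible by Assumption 2.1. Replacing it by the identity does not change the kernel of $L$. We therefore take linear scores to be the identity.

(a) *Sufficiency.* Let $\nu$ be spherical, with $p(u)=p_0(\|u\|)$. By smoothing and (T2), the matrix $C(f)=-\int\nabla\psi\,(\nabla f)'$ is symmetric and satisfies
$$
C(f)\succeq\int f\,\nabla^2\psi\succ0 .
$$
As in the usual Stein identity for spherical laws, put $w(u)=\int_{\|u\|}^\infty sp_0(s)\,ds$. Then $w\in W^{1,1}(\mathbb R^d)$ and $\nabla w(u)=-u\,p(u)$. By smoothing again, $D(f)=-\int\nabla w\,(\nabla\psi^*)'$ is symmetric and satisfies
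$$
D(f)\succeq\int_\Omega w\,\nabla^2\psi^*\succ0 .
$$
The dominating functions are $\|\nabla\psi\|\|\varphi_f\|f$ and $\|u\|\|\nabla\psi^*\|p$, both integrable by Cauchy–Schwarz. All four matrices in (2.3) are thus positive definite, and $\operatorname{tr}(M'L(M))>0$ for $M\ne0$.

(b) *A criterion for blindness.* By symmetry between the blocks, it is enough to prove necessity for the first one. We drop its index.

Suppose that $\det(A_\lambda(f_0)+B)$ takes both signs as $B$ ranges over $\mathcal C(K)$, with $V=\Omega^\circ$. By Proposition 3.1(i), $\det A_\lambda$ takes both signs on the convex set $\mathcal N_\varepsilon(f_0)$. By Lemma 6.1(i), it is continuous along segments. Hence $A_\lambda(f_1)$ is singular for some $f_1\in\mathcal N_\varepsilon(f_0)$, and (2.5) yields a blind spot.

(c) *Nonlinear scores.* If $\det$ takes both signs on $\mathcal C(K)$, then (b) applies, by scaling $B$, for every $f_0$ and $\lambda=1$. We show that otherwise $K$ is linear.

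For any values $\Lambda_1,\dots,\Lambda_d$ of $\nabla K$,
$$
\det\Big(\sum_{j=1}^d\Lambda_jv_jv_j'\Big)=\det[\Lambda_1v_1,\dots,\Lambda_dv_d]\ \det[v_1,\dots,v_d]. \tag{6.4}
$$
The ranges of the matrices $\nabla K(u)$ span $\mathbb R^d$. Otherwise a nontrivial linear combination of the components of $K$ would be constant on the connected set $\Omega^\circ$, contrary to Assumption 2.1. We can therefore fix $\Lambda_1,\dots,\Lambda_d$ so that the first factor in (6.4) is a nonzero polynomial in $v_1,\dots,v_d$.

Define vectors $y$ and $z$, depending on $v_2,\dots,v_d$, by
$$
y'v=\det[v,\Lambda_2v_2,\dots,\Lambda_dv_d],\qquad z'v=\det[v,v_2,\dots,v_d].
$$
On a dense set of $(v_2,\dots,v_d)$, we have $\Lambda_1'y\ne0$ and $z\ne0$. The corresponding vectors $z$ are dense in $\mathbb R^d$.

Let $\Lambda$ be any value of $\nabla K$. By (6.4) with $\Lambda$ in place of $\Lambda_1$, the quadratic form $v\mapsto(y'\Lambda v)(z'v)$ does not change sign. Hence $\Lambda'y\in\mathbb Rz$.

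Taking $\Lambda=\Lambda_1$ shows that $\Lambda_1'$ has dense range, and is thus invertible. It also shows that $y$ is a nonzero multiple of $(\Lambda_1')^{-1}z$. For general $\Lambda$, the matrix $\Lambda'(\Lambda_1')^{-1}$ then has a dense set of eigenvectors, so it is scalar.

Consequently $\nabla(\Lambda_1^{-1}K)=\mu(u)I$ for a function $\mu$. Locally, the $i$th component of $\Lambda_1^{-1}K$ depends on $u_i$ only, and hence so does $\mu$. Since this holds for $i=1$ and $i=2$, the function $\mu$ is constant. Thus $K$ is affine, and it is linear because it is centered.

(d) *Non-spherical reference measures.* Let $K$ be the identity, so that $\mathcal C(K)$ is the positive semidefinite cone. Suppose that $\nu$ is not spherical.

We use the argument of Eaton (1986). The characteristic function of $\nu$ is not constant on some sphere. Hence, for some $v\neq0$, one of ${\rm E}[U\cos(v'U)]$ and ${\rm E}[U\sin(v'U)]$ is not a multiple of $v$. For one of the nondecreasing functions $h(t)=t$, $t+\cos t$, $t+\sin t$, we therefore have
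$$
z:={\rm E}[Uh(v'U)]\notin\mathbb Rv .
$$
Choose a unit vector $e$ with $e'z>0>e'v$.

For $s>0$, the map $u\mapsto h(v'u)v+su$ is a bi-Lipschitz gradient of a convex function. The image of $\nu$ under it has a density $f$, and $D(f)=zv'+s\,{\rm E}[UU']$. Thus $e'D(f)e<0$ for small $s$.

Centering does not change $D$. By Lemma 6.1(i), convolution with a narrow Gaussian then gives $f_0\in\mathcal F_d$ with $e'D(f_0)e<0$. Fix $\lambda$ so large that $e'A_\lambda(f_0)e<0$. For large $t$,
$$
\det\big(A_\lambda(f_0)+t(I-ee')\big)<0<\det\big(A_\lambda(f_0)+tI\big),
$$
and (b) applies. $\square$

**Proof of Theorem 4.1.** Let $K=K^{\rm vdW}$ and $Z=K(U)\sim N(0,I)$. Put $\Pi=\nabla K(U)\nabla^2\psi(X)$. As a product of two positive definite matrices, $\Pi$ is diagonalizable with positive eigenvalues $\mu_1,\dots,\mu_d$. We claim that
$$
\operatorname{tr}C(f)\ge{\rm E}\operatorname{tr}\Pi,\qquad\operatorname{tr}D(f)\ge{\rm E}\operatorname{tr}\Pi^{-1}. \tag{6.5}
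$$

For the first inequality, take smooth nondecreasing functions $\omega_m$ with $0\le\omega_m(t)\le t$. Let them vanish near zero, equal $t$ on $[1/m,m]$, and be constant for large $t$. The radial score $K_m$ with profile $\omega_m\circ J$ extends to a smooth bounded map on $\mathbb R^d$, with bounded positive semidefinite Jacobian. The trace of a product of two positive semidefinite matrices is nonnegative, so smoothing gives
$$
-\int K_m(\nabla\psi)'\nabla f\ \ge\ {\rm E}\operatorname{tr}\big(\nabla K_m(U)\nabla^2\psi(X)\big).
$$
Let $m\to\infty$, using $\|K_m\|\le\|K\|$ on the left and Fatou's lemma on the right.

For the second inequality, note that $K^{-1}(z)=H(\|z\|)z/\|z\|$ is Lipschitz. Smoothing, with Gaussian integration by parts, gives
$$
\operatorname{tr}D(f)={\rm E}\big[Z'\nabla\psi^*(K^{-1}(Z))\big]\ge{\rm E}\operatorname{tr}\big(\nabla^2\psi^*(U)\,(\nabla K(U))^{-1}\big).
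$$
By (T2), this proves (6.5). Cauchy–Schwarz now yields
$$
\operatorname{tr}C(f)\operatorname{tr}D(f)\ge{\rm E}\Big[\sum_i\mu_i\Big]\,{\rm E}\Big[\sum_i\mu_i^{-1}\Big]\ge d^2 .
$$

Spherical Gaussian densities give equality. Conversely, equality forces $\Pi=\mu I$ a.s. for a constant $\mu$, and $\operatorname{tr}D(f)=d/\mu$. Then $\nabla^2\psi^*=\nabla K/\mu$ a.e. on the ball. Consider
$$
\zeta(u)=\psi^*(u)-\mu^{-1}\int_0^{\|u\|}J(r)\,dr .
$$
Since $K\in W^{1,1}_{\rm loc}$, the distributional Hessian of $\zeta$ is the singular part of that of $\psi^*$. So $\zeta$ is convex. Also,
$$
{\rm E}[K(U)'\nabla\zeta(U)]=\operatorname{tr}D(f)-d/\mu=0 .
$$
By the symmetry of $U$ and the monotonicity of $\nabla\zeta$, this implies $U'(\nabla\zeta(U)-\nabla\zeta(-U))=0$ a.s. Thus $\zeta$ is a.s. affine on the segment $[-U,U]$, and $\zeta(u)=2\zeta(0)-\zeta(-u)$ throughout the ball. Hence $\zeta$ is also concave, and therefore affine. It follows that $X=\nabla\psi^*(U)=Z/\mu$, the additive constant being zero because $f$ is centered.

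Finally, the singular values of $L$ are the numbers $2\sqrt{\mathsf e_i}$. Their sum is at least
$$
\operatorname{tr}L=\operatorname{tr}D_1\operatorname{tr}C_2+\operatorname{tr}C_1\operatorname{tr}D_2\ge2d_1d_2 .
$$
This proves (4.2). Equality requires equality in (4.1) for both marginals, and Gaussian marginals give $L(M)=2M$. The average of ${\rm ARE}(M)$ over the sphere is the mean of the $\mathsf e_i$, so the last claim follows from Jensen's inequality. $\square$

**Proof of Theorem 4.2.** We have $A_1(\gamma_d)=2I$ and $Q(\gamma_d)=I$. For any other standardized $f$, Theorem 4.1 gives
$$
\operatorname{tr}Q(f)^{1/2}\ge\tfrac12\operatorname{tr}A_1(f)\ge\big(\operatorname{tr}C(f)\operatorname{tr}D(f)\big)^{1/2}>d .
$$
Conversely, let $Q\succeq0$ with $\operatorname{tr}Q^{1/2}>d$. Apply Proposition 3.1(ii) and Lemma 3.2, with $f_0=\gamma_d$, to the triple $(I,I,2Q^{1/2}-2I)$. We obtain $f\in\mathcal N_\varepsilon(\gamma_d)$ whose van der Waerden matrix is $A_1(f)=2Q^{1/2}$. Then $Q(f)=Q$. $\square$

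**Proof of Theorem 4.3.** Write $d=d_1$ and $K(u)=k(\|u\|)u$. For both scores, $k$ is strictly decreasing on some interval $(0,r_*]$. For $K^{\rm vdW}$, this holds because $H$ is strictly convex on $[0,\sqrt{d-1}]$.

In (a)–(c), subscripts on vectors denote coordinates, and $y=(y_1,y_\perp)\in\mathbb R\times\mathbb R^{d-1}$.

(a) *Elongated ellipsoids.* Let $Y$ have a spherical density in $\mathcal F_d$, with score $\varphi$. Let $f_a$ be the density of $X=(Y_1,aY_\perp)$, and put $U^a=T_{f_a}(X)$. Then
$$
C(f_a)_{11}={\rm E}\big[k(\|U^a\|)U^a_1\,\varphi_1(Y)\big].
$$
Define $U^0\sim{\rm U}_d$ as follows:

- $U^0_1=G^{-1}(F(Y_1))$, where $F$ is the distribution function of $Y_1$;
- $U^0_\perp$ has the direction of $Y_\perp$;
- $\|U^0\|=q(\pi(Y),U_1^0)$, where $\pi(y)={\rm P}(\|Y\|\le\|y\|\mid Y_1=y_1)$ and $q(\cdot,u_1)$ is the quantile function of $\|U\|$ given $U_1=u_1$.

We claim that $U^a\to U^0$ in probability as $a\to0$. The argument is that of Carlier, Galichon and Santambrogio (2010). By optimality,
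$$
{\rm E}[Y_1U^a_1]+a\,{\rm E}[Y_\perp'U^a_\perp]\ge{\rm E}[Y_1U_1^0]+a\,{\rm E}[Y_\perp'U^0_\perp],
\qquad{\rm E}[Y_1U^a_1]\le{\rm E}[Y_1U^0_1].
$$
Every weak limit point $(Y,U)$ of $(Y,U^a)$ thus satisfies
$$
{\rm E}[Y_1U_1]={\rm E}[Y_1U_1^0],\qquad{\rm E}[Y_\perp'U_\perp]\ge{\rm E}[Y_\perp'U^0_\perp].
$$
By (T1), the first relation gives $U_1=U^0_1$, which is a.s. a one-to-one function of $Y_1$. Given $Y_1$, the pair $(Y_\perp,U_\perp)$ then couples two fixed spherical laws, whose unique optimal coupling is the radial one. The second relation therefore gives $U=U^0$. Convergence in probability follows as in Lemma 6.1.

Since the law of $K(U^a)$ does not depend on $a$, we conclude that
$$
C(f_a)_{11}\ \longrightarrow\ c(Y):={\rm E}\big[k(\|U^0\|)U^0_1\,\varphi_1(Y)\big]. \tag{6.6}
$$

(b) *A spherical law with $c(Y)<-1$.* Let $g$ be a density that is positive exactly on $(0,1)$ and has a smooth square root. Let $\Gamma$ be its distribution function, and let $\xi\sim g$. Put $Y=R\Theta$, where $\Theta$ is uniform on the unit sphere and
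$$
R=\begin{cases}1+\eta^2\xi&\text{with probability }\epsilon\quad\text{(the inner shell)},\\ 1+\eta(1+\xi)&\text{with probability }\epsilon,\\ r_0+\xi&\text{with probability }1-2\epsilon.\end{cases}
$$
Here $\Theta$, $\xi$, and the choice of shell are independent, and $0<\eta<1$, $r_0\ge3$. The density of $Y$ has a smooth compactly supported square root.

Let $F_0$ be the distribution function of $Y_1$ when $\eta=0$, and put $u(\theta_1)=G^{-1}(F_0(\theta_1))$. This number has the sign of $\theta_1$. It is uniformly small on $|\theta_1|\le1$ when $\epsilon$ is small and $r_0$ is large.

The integrand in (6.3) is proportional to the conditional density of $\|U_\perp\|$ given $U_1=t$. It is bounded by $1/s$, while its integral diverges as $t\to0$. Hence $q(1/2,t)\to0$ as $t\to0$. We may thus fix $\epsilon$ and $r_0$ so that
$$
q\big(1/2,u(\theta_1)\big)\le r_*\qquad\text{for }0<|\theta_1|<1. \tag{6.7}
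$$

Let $b$ and $b_0$ be the densities of $\Theta_1$ and $(r_0+\xi)\Theta_1$. Consider a point $y=(1+\eta^2s)\theta$ of the inner shell, with $0<s<1$ and $0<|\theta_1|<1$. As $\eta\to0$, we have $U^0_1\to u(\theta_1)$, and Bayes' formula gives
$$
\pi(y)\to w(\theta_1)\Gamma(s),\qquad w:=\frac{\epsilon b}{2\epsilon b+(1-2\epsilon)b_0}\in(0,1/2].
$$
Consequently,
$$
k(\|U^0\|)\to\kappa(\theta_1,s):=k\big(q(w(\theta_1)\Gamma(s),u(\theta_1))\big).
$$
By (6.7), $\kappa$ is strictly decreasing in $s$. It is bounded by $k(|u(\theta_1)|)$.

If $m$ is the density of $R$, then
$$
\varphi_1(Y)=\Theta_1\Big(-\frac{m'}{m}(R)+\frac{d-1}R\Big).
$$
So $\eta^2\varphi_1(Y)$ converges in $L^2$ to $-\Theta_1(g'/g)(\xi)$ on the inner shell, and to zero on the other two. Since $K(U^0)$ is bounded in $L^2$, we obtain
$$
\eta^2c(Y)\ \longrightarrow\ -\epsilon\,{\rm E}\Big[\Theta_1u(\Theta_1)\int_0^1\kappa(\Theta_1,s)g'(s)\,ds\Big]
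=\epsilon\,{\rm E}\Big[\Theta_1u(\Theta_1)\int_0^1g(s)\,\kappa(\Theta_1,ds)\Big]<0 .
$$
Thus $c(Y)\to-\infty$. Standardizing $Y$ leaves $U^0$ unchanged and multiplies $c(Y)$ by $({\rm Var}\,Y_1)^{1/2}\ge d^{-1/2}$. We can therefore fix a standardized $Y$ with $c(Y)<-1$.

(c) *Proof of (i).* By (6.6), we can fix $a$ with $C(f_a)_{11}<-1$. Put
$$
f^1=f_a,\qquad f^0=\text{the }N(0,\Sigma_1)\text{ density},\qquad f^t=(1-t)f^0+tf^1 .
$$
These densities are elliptical with covariance $\Sigma_1$. By uniqueness, their transport maps commute with the coordinate reflections. Hence $A_1(f^t)$ is diagonal. Its first entry $\beta(t)$ is continuous by Lemma 6.1(i).

Cauchy–Schwarz gives $|D(f^1)_{11}|\le1$, so $\beta(1)<0$. Under $f^0$, monotonicity of the transport map, applied to a point and its reflection, gives $U_1X_1>0$ a.s. Hence
$$
\beta(0)=2\,{\rm E}[k(\|U\|)U_1X_1]>0 .
$$
Finally, $D_2=c_2I$ with $c_2>0$, and (2.5) gives $L(M_0)=c_2\beta(t)M_0$. A zero of $\beta$ proves (i).

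(d) *Proof of (ii).* Now $X_1$ and $X_2$ denote the two blocks in (2.2). Their joint law is invariant under the reflection of any coordinate other than the first of each block. Hence $W(\delta)=\omega(\delta,t)M_0$ for a scalar $\omega$. The scores have finite fourth moments, so Lemma 6.1(i) and uniform integrability show that $\omega$ is continuous in $t$. It remains to show that
$$
\omega(\delta,t)/\delta\to c_2\beta(t)\qquad(\delta\to0),\quad t\in\{0,1\}. \tag{6.8}
$$

Let $h_\delta$ be the joint density, and let $\bar h_\delta$ be the product of its two marginals. Since $\sqrt{h_0}$ is a Schwartz function, $h_\delta$ is differentiable in quadratic mean at zero. So are its marginals, with scores given by conditional expectation (Le Cam and Yang, 1988). The difference between the scores of $h_\delta$ and $\bar h_\delta$ is
$$
S=x_1'M_0\varphi_{f_2}(x_2)+x_2'M_0'\varphi_{f_1}(x_1).
$$

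Let $\Phi_\delta=K_1(T_1)K_2(T_2)'$, with the transport maps of the marginals of $h_\delta$. Since $\int\Phi_\delta\bar h_\delta=0$,
$$
\frac{W(\delta)}\delta=\int\Phi_\delta\big(\sqrt{h_\delta}+\sqrt{\bar h_\delta}\big)\cdot\frac{\sqrt{h_\delta}-\sqrt{\bar h_\delta}}\delta .
$$
The second factor converges in $L^2$ to $S\sqrt{h_0}/2$. The first factor is bounded in $L^2$. By Lemma 6.1(i), it converges locally in measure on $\{h_0>0\}$ to $2\Phi_0\sqrt{h_0}$. Therefore
$$
W(\delta)/\delta\to\int\Phi_0\,S\,h_0=L(M_0),
$$
which is (6.8). For small $\delta>0$ we thus have $\omega(\delta,0)>0>\omega(\delta,1)$, and (ii) follows. $\square$

## References

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 375–417.

Carlier, G., Galichon, A. and Santambrogio, F. (2010). From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.* 41, 2554–2576.

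Chernoff, H. and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Ann. Math. Statist.* 29, 972–994.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45, 223–256.

Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Ding, Y., Jiang, Y., Li, R. and Xue, L. (2026). Optimal transport rank regression for robust multivariate-response regression. arXiv:2611.26467.

Eaton, M. L. (1986). A characterization of spherical distributions. *J. Multivariate Anal.* 20, 272–276.

Gastwirth, J. L. and Wolff, S. S. (1968). An elementary method for obtaining lower bounds on the asymptotic power of rank tests. *Ann. Math. Statist.* 39, 2128–2130.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49, 1139–1165.

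Hallin, M. and Mordant, G. (2021). On the finite-sample performance of measure transportation-based multivariate rank tests. arXiv:2111.04705.

Hallin, M. and Paindaveine, D. (2008). Chernoff–Savage and Hodges–Lehmann results for Wilks' test of multivariate independence. *IMS Collections* 1, 184–196.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* 27, 324–335.

Konijn, H. S. (1956). On the power of certain tests for independence in bivariate populations. *Ann. Math. Statist.* 27, 300–323.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 483–520.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80, 309–323.

McCann, R. J. (1997). A convexity principle for interacting gases. *Adv. Math.* 128, 153–179.

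Shi, H., Drton, M., Hallin, M. and Han, F. (2025). Distribution-free tests of multivariate independence based on center-outward quadrant, Spearman, Kendall, and van der Waerden statistics. *Bernoulli* 31. arXiv:2111.15567.

Wilks, S. S. (1935). On the independence of $k$ sets of normally distributed statistical variables. *Econometrica* 3, 309–326.
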